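\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\inte}{int}

\title{Low-Regret Learning without Memory\\ is Mutation-Bias Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning dynamics whose only state is the player's current mixed strategy. We prove that every such rule with long-run regret at most $\rho$ per unit time obeys, in suitable coordinates and away from the boundary of the simplex, the replicator-mutator equation with a variable mutation bias and a mutation strength of at most $2\rho$. Beyond local Lipschitz continuity, nothing is assumed about the form of the rule. For $\rho=0$ it follows that the memoryless no-regret dynamics are exactly those of follow-the-regularised-leader type, so that none of them can stabilise a completely mixed equilibrium. For $\rho>0$ we obtain a speed limit: in every zero-sum game with a completely mixed equilibrium, rules moving at speed $\theta$ need time of order $1/(\theta\rho)$ to approach it, and constant mutation attains this order. In discrete time, every continuous memoryless update needs order $1/\rho^2$ rounds in Matching Pennies, which is again optimal. Finally, tuning mutation to a player's own violation of the Nash condition, as proposed by Bauer, West, Alonso and Broom, can drive play away from equilibrium permanently.
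\end{abstract}

\section{Introduction}

The simplest algorithms of multi-agent reinforcement learning store nothing but a mixed strategy. Their deterministic limits are dynamics of the kind studied in evolutionary game theory, \cite{sandholm}, the standard example being Cross learning and the replicator dynamics (RD), \cite{borgers_sarin}. One would like such a rule to have no regret against arbitrary opponents and to converge in self-play, at least in zero-sum games. The known rules achieve one or the other. RD has no regret, \cite{sorin}, but cycles around mixed equilibria, \cite{mpp}. The Brown--von Neumann--Nash and Smith dynamics converge, \cite{hofbauer_sandholm}, but can be exploited, \cite{aps}.

Mutation-bias learning, introduced by Bauer, West, Alonso and Broom, \cite{mbl}, is a compromise. It adds to Cross learning a pull of strength $M$ towards a fixed mixed strategy, and its limit is the replicator-mutator dynamics (RMD) of \cite{bba}. Mutation damps the cycles of RD at the price of an error of order $M$. Bauer et al.\ observe that a smaller error means slower convergence, and they conjecture that players could do better by adapting $M$ to their own distance from a best response. This raises a more basic question. Is mutation one device among many, with a cost that a better design would remove, or is it forced on every rule of comparable simplicity?

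\subsubsection*{Contribution}

We show that it is forced, once the error of a rule is measured by its regret. Every memoryless rule with regret at most $\rho$ per unit time has scores which evolve as the logarithms of the probabilities do under RMD, with mutation strength at most $2\rho$ (theorem \ref{thm:rep}). We do not assume that the rule is linear or monotone in the payoffs, or that it derives from a potential. When $\rho=0$ these properties become conclusions: the rule must be follow-the-regularised-leader (FTRL) for some strictly convex regulariser (theorem \ref{thm:ftrl}). The inability of FTRL to learn completely mixed equilibria therefore extends to all memoryless no-regret rules.

For $\rho>0$ the representation yields a lower bound of order $1/(\theta\rho)$ on the convergence time in zero-sum games, where $\theta$ bounds the speed of the rule (theorem \ref{thm:speed}). RMD with constant mutation matches it up to a factor depending only on the game. For two actions we also treat arbitrary continuous updates in discrete time. There the regret bound itself limits the step size, and the optimal convergence time is of order $1/\rho^2$ (theorem \ref{thm:mp}). We then give Rock-Paper-Scissors games in which the adaptive mutation strength proposed in \cite{mbl} produces a limit cycle (proposition \ref{prop:rps}).

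The main argument is a dimension count. For $n$ actions, a regret bound gives $n$ functions of the state, each satisfying a differential inequality. A memoryless rule has only $n-1$ state variables, so their differentials are linearly dependent. A topological argument shows that the dependence has positive coefficients, and this forces all $n$ inequalities to be nearly equalities.

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} states the general results and section \ref{sec:games} those for specific games. All proofs are in the appendices.

\subsubsection*{Related work}

Continuous-time FTRL has no regret, \cite{kwon, sorin}. It is recurrent in zero-sum games with an interior equilibrium, \cite{mpp}, and cannot stabilise mixed equilibria, \cite{flokas}; see \cite{bailey} for discrete time. Closest to our results is the control-theoretic work of Cheung and Piliouras, \cite{cheung}, who derive bounded regret and recurrence from the assumption that a rule is lossless, and of Abdelraouf, Piliouras and Shamma, \cite{aps}, who derive bounded regret from passivity and classify the standard dynamics. These works pass from structure to regret. We prove the converse for memoryless rules, together with a version for positive regret.

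Other characterisations start from different premises. Some mirror descent method is always nearly regret-optimal, \cite{srebro}, which does not restrict the form of other methods. Convex potentials have been derived for market makers from axioms that include path independence, \cite{acv}, and replicator-like rules from one-step improvement, \cite{bms}. FTRL with a mutation term was introduced by Abe, Sakamoto and Iwasaki, \cite{abe}, who also proved that RMD converges exponentially in zero-sum games. Our upper bound uses their Lyapunov function.

Lower bounds on the convergence of the last iterate are known for linear iterative methods, \cite{golowich}, for optimistic FTRL, \cite{cai}, and under bandit feedback, \cite{fiegel}. Ours hold with exact feedback and for arbitrary non-linear rules. Unlike the impossibility theorem of Hart and Mas-Colell, \cite{hmc}, they apply to zero-sum games and involve no assumption on a Jacobian. The absence of memory is essential, since adaptive optimistic methods have no regret and converge in zero-sum games, \cite{hsieh}.

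Three classical ideas enter the proofs. Our scores are storage functions in the sense of Willems, \cite{willems}. The steering lemma adapts the degree argument of Krasnosel'skii and Zabreiko, \cite{kz}, which also underlies Brockett's condition for stabilisability, \cite{brockett}. The regulariser is recovered as in Savage's description of proper scoring rules, \cite{savage}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Mixed strategies.}
For a player with $n\geq 2$ actions, let $\Delta\subset\RR^n$ be the simplex, $\Delta^\circ$ its relative interior and
\[
\Delta^\rho=\{x\in\Delta : \min\nolimits_h x_h>\rho\}.
\]
We write $\TT=\{v\in\RR^n:\sum_h v_h=0\}$ for the tangent space, $\Pi$ for the orthogonal projection onto $\TT$, and $\one$ for the vector of ones. Interiors, boundaries and derivatives are taken in the affine hull of $\Delta$. The Euclidean norm is $|\cdot|$, and on $\TT$ we use the total variation norm
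\[
\|v\|=\tfrac12\sum\nolimits_h|v_h|=\max\nolimits_{\pi\in[0,1]^n}\ip{v}{\pi}.
\]

\paragraph{Finite normal-form games.}
All payoffs lie in $[0,1]$. At a strategy profile $x=(x_i)_i$, the expected payoffs of player $i$'s actions form a vector $f_i(x)$, which does not depend on $x_i$. We call a two-player game \emph{zero-sum} if the two payoffs always add up to $1$. If such a game has a completely mixed Nash equilibrium $x^*$, then $x_i^*$ earns the same payoff against every strategy of the opponent. Hence, for all $x$,
\begin{equation}\label{eq:zs}
\ip{x_1^*-x_1}{f_1(x)}+\ip{x_2^*-x_2}{f_2(x)}=0 .
\end{equation}

\paragraph{Memoryless rules.}
A \emph{memoryless rule} is a locally Lipschitz map $V:\Delta^\circ\times[0,1]^n\to\TT$ such that, for every measurable payoff signal $\pi:[0,\infty)\to[0,1]^n$ and every $x(0)\in\Delta^\circ$, the solution of
\[
\dot x(t)=V(x(t),\pi(t))
\]
remains in $\Delta^\circ$ for all $t\geq0$. This includes every Lipschitz evolutionary dynamics on the closed simplex. In a game, player $i$ uses a rule $V_i$ and receives the signal $f_i(x(t))$. The rules may differ between players and may be chosen with knowledge of the game.

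\paragraph{Regret and speed.}
Let $g_h(x,\pi)=\pi_h-\ip{x}{\pi}$ be the instantaneous regret for action $h$. The \emph{regret rate} of $V$ is
\begin{equation}\label{eq:regret}
\sup_{x(0),\,\pi(\cdot)}\ \max_h\ \limsup_{t\to\infty}\frac1t\int_0^t g_h(x(s),\pi(s))\,ds .
\end{equation}
The rule has \emph{no regret} if this is $0$. No uniformity in the initial state or the signal is required. At a rest point of a rule with regret rate $\rho$, the player's strategy is a $\rho$-best-response. The \emph{speed} of $V$ is $\sup\|V(x,\pi)\|$ and plays the role of a learning rate.

\paragraph{Replicator-mutator dynamics.}
For a learning rate $\theta>0$, a mutation strength $0<M\leq 3/4$ and a mutation bias $c\in\Delta^\circ$, RMD is the rule $\dot x_h=\theta\big(x_h g_h(x,\pi)+M(c_h-x_h)\big)$. In terms of the scores $y_h=\theta^{-1}\log x_h$ it reads
\begin{equation}\tag{RMD}\label{eq:RMD}
\dot y_h=\pi_h-\ip{x}{\pi}+M\Big(\frac{c_h}{x_h}-1\Big).
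\end{equation}
Its speed is at most $\theta$. Its regret rate is at most $M$, because $\dot y_h\geq g_h-M$ and $y_h\leq0$.

\paragraph{Regularised learning.}
A memoryless rule is an \emph{FTRL rule} if there is a $C^2$ function $\psi$ on $\Delta^\circ$ with positive definite Hessian such that
\begin{equation}\tag{FTRL}\label{eq:FTRL}
V(x,\pi)=\nabla^2\psi(x)^{-1}\,\Pi\pi .
\end{equation}
In this case $\frac{d}{dt}\nabla\psi(x)=\Pi\pi$, so $x(t)$ maximises $q\mapsto\ip{q}{\nabla\psi(x(0))+\int_0^t\pi}-\psi(q)$. Taking $\psi$ to be the negative entropy gives RD.

\section{Low regret as mutation}\label{sec:main}

Our main result says that \ref{eq:RMD} is the normal form of memoryless learning with low regret (proved in appendix \ref{app:rep}):

\begin{thm}\label{thm:rep}
Let $V$ be a memoryless rule with regret rate at most $\rho<1/(3n)$. Then there is a locally Lipschitz map $y:\Delta^\rho\to\RR^n$ whose differences $(y_h-y_n)_{h<n}$ are locally bi-Lipschitz coordinates on $\Delta^\rho$ and which has the following property. At every $x$ where $y$ is differentiable, and thus almost everywhere, there is $p\in\Delta^\circ$ with $\|p-x\|\leq\rho$ such that for all $\pi\in[0,1]^n$ and all $h$,
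\begin{equation}\label{eq:rep}
\ip{\nabla y_h(x)}{V(x,\pi)}=\pi_h-\ip{p}{\pi}+M\Big(\frac{c_h}{p_h}-1\Big),
\end{equation}
where $c=c(x,\pi)\in\Delta$ and $M=\rho+\ip{x-p}{\pi}\in[0,2\rho]$.
\end{thm}

The left-hand side of \eqref{eq:rep} is $\dot y_h$. The designer of a rule thus chooses coordinates, a tremble $x-p$ of size at most $\rho$, and a mutation bias. There is no other freedom. In particular, any non-linear reaction to payoffs is confined to a mutation term of strength at most $2\rho$.

\begin{rem*}
The representation loses nothing. Equation \eqref{eq:rep} implies $\dot y_h\geq g_h-\rho$, so along a solution in $\Delta^\rho$ the regret for $h$ up to time $t$ is at most $\rho t+y_h(x(t))-y_h(x(0))$.
\end{rem*}

\subsubsection*{Rules without regret}

For $\rho=0$ both the tremble and the mutation vanish, and we obtain a complete classification (proved in appendix \ref{app:ftrl}):

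\begin{thm}\label{thm:ftrl}
A memoryless rule has no regret if and only if it is an FTRL rule.
\end{thm}

The arguments developed for FTRL in \cite{flokas, mpp} now apply to every memoryless no-regret rule. We record two of their consequences, and add one concerning internal regret.

\begin{corollary}\label{cor:ftrl}
\begin{itemize}
\item[(i)] Let all players of a finite game use memoryless no-regret rules, and let $x^*$ be a completely mixed equilibrium. The initial profiles from which play converges to $x^*$ form a null set. In a zero-sum game, $x^*$ is the only such profile.
\item[(ii)] For $n\geq3$, every memoryless rule has linear internal regret: for some initial state, signal and actions $h,k$, we have $\limsup_{t\to\infty} \frac1t\int_0^t x_h(\pi_k-\pi_h)\,ds>0$.
\end{itemize}
\end{corollary}

\subsubsection*{The trade-off between regret and speed}

In a zero-sum game, any progress towards a completely mixed equilibrium must therefore come from terms of order $\rho$. This gives the following bound, which involves no Lipschitz constant (proved in appendix \ref{app:speed}):

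\begin{thm}\label{thm:speed}
Let $x^*$ be a completely mixed equilibrium of a zero-sum game and $m=\min_{i,h}x^*_{ih}$. Let both players use memoryless rules with speed at most $\theta$ and regret rate at most $\rho\in(0,m/8]$. Then for every
\[
0\leq t<\frac{m^2}{400\,\theta\rho}
\]
there is an initial profile for which $\max_i\|x_i(t)-x_i^*\|\geq m/4$.
\end{thm}

For the converse, recall that RMD has an interior rest point $x^M$ in every game, and that such points accumulate only at Nash equilibria as $M\to0$, \cite{bba}. The following is a version of the convergence theorem of \cite{abe} that is uniform in the initial profile.

\begin{prop}\label{prop:upper}
Let both players of a zero-sum game use RMD with parameters $\theta$ and $M$, and let $\underline c=\min_{i,h}c_{ih}$. Then $\|x_i(t)-x_i^M\|^2\leq 2e^{-\underline c\,\theta Mt}$ for both players and every initial profile.
\end{prop}

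If $x^*$ is the unique equilibrium, take uniform biases and a small $M=\rho$. Then all solutions are closer than $m/4$ to $x^*$ from time $C/(\theta\rho)$ onwards, where $C$ depends only on the game. At a given speed and regret rate, no memoryless rule improves on constant mutation by more than a constant factor.

\section{Results for specific games}\label{sec:games}

We now consider two possible ways of doing better: taking steps that are too large for a differential equation to describe, and adapting the mutation strength. Payoffs and proofs are given in appendix \ref{app:games}.

\paragraph{Arbitrary step sizes---Matching Pennies (MP).}
For two actions, identify a strategy with the probability of the first action. A \emph{memoryless update} is any continuous map $\Phi:I\times[0,1]^2\to I$, where $I$ is $[0,1]$ or $(0,1)$. The player follows $x(t+1)=\Phi(x(t),\pi(t))$, and the regret rate is defined as in \eqref{eq:regret} with sums in place of integrals. Multiplicative weights and projected gradient ascent with constant step size are examples, as is the expected update of mutation-bias learning with direct policy updates.

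\begin{thm}\label{thm:mp}
Let $0<\rho\leq10^{-4}$. If both players of MP use memoryless updates with regret rate at most $\rho$, then for every round $t\leq10^{-5}\rho^{-2}$ there is an initial profile for which $\max_i|x_i(t)-\frac12|\geq\frac18$. Conversely, there is a memoryless update with regret rate at most $\rho$ under which $\max_i|x_i(t)-\frac12|\leq e^{-\rho^2t/6}$ in self-play from every initial profile.
\end{thm}

Since only continuity is assumed, the bound also covers continuous updates that try to hide a memory in the low-order digits of the strategy.

\paragraph{Adaptive mutation---Rock-Paper-Scissors (RPS).}
Bauer et al.\ suggest keeping the mutation strength slightly below the player's current violation of the Nash condition, and conjecture that this leads to states whose violation is no greater, \cite[section 5]{mbl}. We formalise the suggestion as
\begin{equation}\label{eq:tuned}
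\dot x_h=x_h\,g_h(x,\pi)+\kappa\,\big(\max\nolimits_k g_k(x,\pi)\big)\,\big(\tfrac1n-x_h\big),\qquad 0<\kappa\leq1 .
\end{equation}
This rule does remove the error at rest points, which are exactly the Nash equilibria. It is memoryless, however, so it has a positive regret rate by theorem \ref{thm:ftrl} and is subject to theorem \ref{thm:speed}. It also loses the convergence that constant mutation guarantees.

\begin{prop}\label{prop:rps}
For every $\kappa\in(0,1]$ there are $\varepsilon>0$ and a zero-sum RPS game with three actions and a unique equilibrium $(x^*,x^*)$ such that the following holds. If both players use \eqref{eq:tuned} and start from the same strategy $x(0)\neq x^*$, however close to $x^*$, then play approaches a periodic orbit on which each player can always gain at least $\varepsilon$ by deviating.
\end{prop}

\section{Discussion}

Regularisation and mutation are usually introduced as design choices. For a player without memory, both follow from a requirement on performance. No regret implies regularised learning, and a small regret permits a mutation term of the same order. The slow convergence under weak mutation observed in \cite{mbl} is therefore shared by all memoryless rules with equally low regret. A faster method must accept more regret or keep additional state. Optimistic methods and moving reference strategies do the latter, and so does a schedule for the mutation strength, which requires a clock.

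The results have some limits. They measure error by regret, and do not exclude memoryless rules that converge to exact equilibria while being exploitable. The lower bounds concern the worst initial profile, although the proofs show that each player can be brought to the relevant state by earlier payoffs. The continuous-time results do not cover discontinuous rules or rules that reach the boundary in finite time, and we obtain a convex regulariser only for $\rho=0$. Proposition \ref{prop:rps} treats only equal initial strategies. We do not know whether the bound $1/\rho^2$ holds for all continuous updates with three or more actions, or whether theorem \ref{thm:speed} extends to the completely mixed equilibria of general-sum games.

\appendix

\section{Proofs}\label{app:proofs}

In sections \ref{app:steer} and \ref{app:rep}, $V$ is a memoryless rule with regret rate at most $\rho<1/(3n)$. We use the regret bound in two forms:
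\begin{itemize}
\item[(R1)] Along every solution and for every $q\in\Delta$, $\ \limsup_{t\to\infty}\frac1t\int_0^t\ip{q-x}{\pi}\,ds\leq\rho$.
\item[(R2)] If $x(t)=x(0)$, then $\int_0^t(g_h-\rho)\,ds\leq0$ for every $h$.
\end{itemize}
The first follows by averaging over $h$ with weights $q_h$, and the second by repeating the signal periodically.

\subsection{A lemma on steering a learner}\label{app:steer}

We first show that suitable payoffs move a low-regret learner in any prescribed direction. Let
\[
\Sigma=\{\pi\in[0,1]^n:\min\nolimits_h\pi_h=0,\ \max\nolimits_h\pi_h=1\}.
\]
Since some action has payoff $0$, we have
\begin{equation}\label{eq:gap}
g_h(x,\pi)\geq\min\nolimits_k x_k>\rho\qquad\text{if } x\in\Delta^\rho,\ \pi\in\Sigma,\ \pi_h=1 .
\end{equation}
Call a continuous map into $\TT\setminus\{0\}$ \emph{essential} if it is not homotopic to a constant within $\TT\setminus\{0\}$. If $C$ is compact and convex and $u\in\inte C$, then $x\mapsto u-x$ is essential on $\partial C$. This is a form of Brouwer's theorem.

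\begin{lem}\label{lem:essential}
For every $z\in\Delta^\rho$, the map $V(z,\cdot)$ has no zero on $\Sigma$ and is essential on $\Sigma$.
\end{lem}

\begin{proof}
A zero would give a constant solution, contradicting (R2) and \eqref{eq:gap}. We prove the second claim by letting the payoffs depend on the state.

\emph{A feedback.} Let $u=\one/n$ and $\osc x=\max_hx_h-\min_hx_h$. Since $\rho<1/(3n)$, we can choose $a$ with $2\rho<a<(1-n\rho)/(n-1)$. Let $B$ be the set of points in the affine hull of $\Delta$ with $\osc x\leq a$. It is a compact convex neighbourhood of $u$, and it lies in $\Delta^\rho$ because $n\min_hx_h\geq1-(n-1)a>n\rho$ on $B$. Define
\[
\sigma(x)=\frac{(\max_hx_h)\one-x}{\max\{a,\osc x\}}\in[0,1]^n .
\]
This map is Lipschitz and sends $\partial B$ homeomorphically onto $\Sigma$. Outside $\inte B$,
\[
\ip{u-x}{\sigma(x)}=\frac{|x-u|^2}{\osc x}\geq\frac{\osc x}{2}\geq\frac a2>\rho .
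\]
Let $\varphi_t$ be the semiflow of $W(x)=V(x,\sigma(x))$ on $\Delta^\circ$. By (R1), every orbit enters $\inte B$ at arbitrarily late times. In particular, $W$ has no zero outside $\inte B$.

\emph{$W$ is essential on $\partial B$.} By continuity and compactness, for each compact $C\subset\Delta^\circ$ there is $t_C$ such that every orbit starting in $C$ meets $\inte B$ at some time in $[1,t_C]$. Hence $K=\bigcup_{0\leq t\leq t_B}\varphi_t(B)$ is compact and forward invariant, and it contains all periodic orbits and rest points. Choose a compact convex $C\subset\Delta^\circ$ with $K\subset\inte C$. On $\partial C$ the maps $(\varphi_t(x)-x)/t$, $0<t\leq t_C$, have no zero, and they converge uniformly to $W$ as $t\to0$. Moreover, $\varphi_{t_C}(x)\in K\subset\inte C$. Moving this point along a segment to $u$ shows that $W$ is homotopic on $\partial C$ to $x\mapsto u-x$, and is thus essential there. As $W$ has no zero in $C\setminus\inte B$, radial deformation shows that it is essential on $\partial B$.

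\emph{Freezing the state.} For $x\in\partial B$ and $0\leq s\leq1$, the point $(1-s)x+sz$ lies in $\Delta^\rho$, so $V((1-s)x+sz,\sigma(x))\neq0$. This is a homotopy on $\partial B$ from $W$ to $V(z,\sigma(\cdot))$, which proves the claim.
\end{proof}

Let $\varphi^\pi_t$ denote the semiflow under the constant signal $\pi$.

\begin{lem}\label{lem:steer}
\begin{itemize}
\item[(a)] For $x\in\Delta^\rho$, every non-zero $v\in\TT$ is a positive multiple of $V(x,\pi)$ for some $\pi\in\Sigma$.
\item[(b)] For each compact $C\subset\Delta^\rho$ there is $\nu>0$ such that, whenever $x,x'\in C$ are sufficiently close, $x'=\varphi_s^\pi(x)$ for some $\pi\in\Sigma$ and $0\leq s\leq\|x'-x\|/\nu$.
\end{itemize}
In particular, any point of $\Delta^\rho$ can be reached from any other.
\end{lem}

\begin{proof}
(a) Otherwise the straight-line homotopy from $V(x,\cdot)$ to the constant $-v$ would avoid $0$, contradicting lemma \ref{lem:essential}.

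(b) Let $3\nu=\min_{C\times\Sigma}\|V\|>0$ and $t=\|x'-x\|/\nu$, which we may assume to be positive. If $t$ is small, then $\|\varphi_t^\pi(x)-x-tV(x,\pi)\|\leq\nu t$ uniformly on $C\times\Sigma$. Therefore
\[
\|(\varphi^\pi_t(x)-x')-tV(x,\pi)\|\leq2\nu t<\|tV(x,\pi)\|,
\]
and $\pi\mapsto\varphi_t^\pi(x)-x'$ is essential on $\Sigma$. The map $\pi\mapsto\varphi_0^\pi(x)-x'$ is constant, so $\varphi_s^\pi(x)-x'$ must vanish for some $s\in[0,t]$ and $\pi\in\Sigma$. The last statement follows by subdividing a segment.
\end{proof}

\subsection{The representation theorem}\label{app:rep}

\begin{proof}[Proof of theorem \ref{thm:rep}]
\emph{The scores.} For $x\in\Delta^\rho$ let
\[
y_h(x)=\sup\int_0^t\big(g_h(x(s),\pi(s))-\rho\big)\,ds ,
\]
where the supremum runs over all $t\geq0$ and all signals that lead from $u=\one/n$ to $x$ in time $t$. By lemma \ref{lem:steer} such signals exist, and each can be completed to a loop by one fixed signal leading from $x$ to $u$. Hence $y_h(x)$ is finite by (R2). Concatenating signals gives
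\begin{equation}\label{eq:diss}
y_h(x(t))-y_h(x(0))\geq\int_0^t(g_h-\rho)\,ds
\end{equation}
for every solution with $x(0),x(t)\in\Delta^\rho$, even if it leaves $\Delta^\rho$ in between. Since $g_h-\rho\geq-2$, lemma \ref{lem:steer}(b) gives $y_h(x')-y_h(x)\geq-2\|x'-x\|/\nu$ for nearby points. Exchanging $x$ and $x'$ shows that $y$ is locally Lipschitz.

\emph{The coordinates.} Near a given point of $\Delta^\rho$ we have $\|V\|\leq L$ and $\min_kx_k-\rho\geq\gamma$ for some $L,\gamma>0$. The time $s$ in lemma \ref{lem:steer}(b) is then at least $\|x'-x\|/L$. By \eqref{eq:gap} and \eqref{eq:diss}, some entry of $y(x')-y(x)$ is at least $\gamma\|x'-x\|/L$. By symmetry, some entry is at most $-\gamma\|x'-x\|/L$. The differences $(y_h-y_n)_{h<n}$ are therefore locally bi-Lipschitz.

\emph{The equation.} Let $y$ be differentiable at $x$, with derivative $Dy:\TT\to\RR^n$. Applying \eqref{eq:diss} to constant signals and letting $t\to0$ shows that, entry by entry,
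\begin{equation}\label{eq:slack}
w(\pi):=Dy\,V(x,\pi)-g(x,\pi)+\rho\one\geq0\qquad\text{for all }\pi\in[0,1]^n .
\end{equation}
By lemma \ref{lem:steer}(a), \eqref{eq:gap} and \eqref{eq:slack}, $Dy\,v$ has a positive entry for every non-zero $v\in\TT$. The subspace $Dy(\TT)$ is thus disjoint from the open negative orthant. By the separating hyperplane theorem, there is $p\in\Delta$ with
\begin{equation}\label{eq:normal}
\ip{p}{Dy\,v}=0\qquad\text{for all }v\in\TT .
\end{equation}
Taking the inner product of \eqref{eq:slack} with $p$ gives
\[
0\leq\ip{p}{w(\pi)}=\rho+\ip{x-p}{\pi}=M .
\]
As this holds for all $\pi\in[0,1]^n$, we have $\|p-x\|\leq\rho$. Consequently $M\leq2\rho$ and $p_h\geq x_h-\rho>0$. Put $c_h=p_hw_h(\pi)/M$ if $M>0$. If $M=0$, then $w(\pi)=0$ and we take any $c\in\Delta$. In both cases $c\in\Delta$ and $w_h(\pi)=Mc_h/p_h$. Substituting this and $\ip{x}{\pi}+\rho=\ip{p}{\pi}+M$ into \eqref{eq:slack} gives \eqref{eq:rep}.
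\end{proof}

For the speed limit we need the following counterpart of \eqref{eq:diss}.

\begin{lem}\label{lem:reverse}
Let $q\in\Delta$ and $b>0$. If a solution remains in $\Delta^\rho$ on $[0,t]$ and satisfies $q_h\leq b\,(x_h-\rho)$ there for all $h$, then
\[
\ip{q}{y(x(t))-y(x(0))}\leq\int_0^t\ip{q-x}{\pi}\,ds+(2b-1)\rho t .
\]
\end{lem}

\begin{proof}
At points of differentiability, $\ip{q}{w(\pi)}\leq M\max_h(q_h/p_h)$. Thus, for almost all $x$ and all $\pi$,
\[
\ip{q}{Dy\,V(x,\pi)}\leq\ip{q-x}{\pi}-\rho+2\rho\max_h\frac{q_h}{x_h-\rho}.
\]
Mollify $y$ at scale $\delta$. The derivative of the mollification is an average of the locally bounded derivatives of $y$ at nearby points, and both $V$ and the right-hand side are continuous. The mollification therefore satisfies the same inequality at every point of the given solution, up to an error that tends to $0$ uniformly with $\delta$. Integrate and let $\delta\to0$.
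\end{proof}

\subsection{Rules without regret}\label{app:ftrl}

\begin{proof}[Proof of theorem \ref{thm:ftrl}]
Let $V$ have no regret and take $y$ from the preceding proof with $\rho=0$, so that $p=x$ and $M=0$. Set $\psi(x)=\ip{x}{y(x)}$. This function is locally Lipschitz, and by \eqref{eq:normal} its gradient equals $\Pi y$ almost everywhere. Since $\Pi y$ is continuous, $\psi$ is $C^1$ with $\nabla\psi=\Pi y$.

By \eqref{eq:rep}, $\Pi\,Dy\,V(x,\pi)=\Pi\pi$ for almost all $x$ and all $\pi$. At such $x$, the map $\Pi\,Dy:\TT\to\TT$ is onto and hence invertible, and $V(x,\pi)=(\Pi\,Dy)^{-1}\Pi\pi$. By continuity of $V$, we have $V(x,\pi)=G(x)\Pi\pi$ everywhere, for a continuous family of linear maps $G(x)$ on $\TT$. Each $G(x)$ is invertible, because every non-zero vector of $\TT$ is a multiple of $\Pi\pi$ for some $\pi\in\Sigma$, and $V(x,\cdot)$ has no zero on $\Sigma$. The derivative of the locally Lipschitz map $\nabla\psi$ thus agrees almost everywhere with the continuous map $G^{-1}$. Hence $\psi$ is $C^2$ and \eqref{eq:FTRL} holds.

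It remains to prove convexity. Given $q,x(0)\in\Delta^\circ$, use the feedback $\pi=\frac12(\one+q-x)$, for which $\ip{q-x}{\pi}=\frac12|q-x|^2$. By (R1), $x(t_k)\to q$ along some sequence of times. By \eqref{eq:diss}, $\ip{q}{y(x(t))}$ is non-decreasing. Hence $\ip{q}{y(q)}\geq\ip{q}{y(x(0))}$, and $\psi(q)=\max_x\ip{q}{y(x)}$ is a maximum of linear functions. Its Hessian is positive semi-definite and invertible, and so positive definite.

The converse is standard. For an FTRL rule and $q\in\Delta^\circ$, the Bregman divergence $D_\psi(q,x)=\psi(q)-\psi(x)-\ip{\nabla\psi(x)}{q-x}$ is non-negative and satisfies
\begin{equation}\label{eq:bregman}
\tfrac{d}{dt}D_\psi(q,x)=-\ip{q-x}{\pi}.
\end{equation}
The regret against $q$ is therefore bounded. Letting $q$ approach the vertices shows that the regret rate is $0$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:ftrl}]
(i) By theorem \ref{thm:ftrl}, the maps $Y_i=\nabla\psi_i(x_i)$ are $C^1$ coordinates in which $\dot Y_i=\Pi f_i(x)$. The right-hand side does not depend on $Y_i$, so the flow preserves volume. If a set of positive measure converged to $x^*$, then by Egorov's theorem a subset of positive measure would converge uniformly, which is impossible. In a zero-sum game, $\sum_iD_{\psi_i}(x_i^*,x_i)$ is constant by \eqref{eq:zs} and \eqref{eq:bregman}, and it vanishes only at $x^*$.

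(ii) Suppose that the claim fails for some rule. Since $g_k=\sum_hx_h(\pi_k-\pi_h)$, the rule has no regret, and we may use the coordinates $Y=\nabla\psi(x)$. Every smooth closed curve $Y(t)$, traversed slowly enough, is a solution for the signal $\pi=\frac12\one+\dot Y$. The internal regret per lap is $\oint x_h\,d(Y_k-Y_h)$. It changes sign when the curve is reversed, so it must vanish for all closed curves. Thus $dx_h\wedge d(Y_k-Y_h)=0$ for all $k\neq h$. For $n\geq3$, two of the forms $d(Y_k-Y_h)$ are linearly independent, which forces $dx_h=0$, a contradiction.
\end{proof}

\subsection{The speed limit}\label{app:speed}

\begin{proof}[Proof of theorem \ref{thm:speed}]
We construct an energy that play can lower only slowly, and then follow a solution backwards in time.

\emph{The energy.} If player $i$ has $n_i$ actions, then $m\leq1/n_i$, so theorem \ref{thm:rep} provides scores $y_i$. Let $B_i=\{x_i:\|x_i-x_i^*\|\leq m/2\}$ and $B=B_1\times B_2$. On $B_i$ we have $x_{ih}-\rho\geq\frac38x^*_{ih}$. Let $E_i(x_i)$ be $-\ip{x_i^*}{y_i(x_i)}$ plus the constant that makes $\min_{B_i}E_i=0$, and let $E=E_1+E_2$. Lemma \ref{lem:reverse} with $b=8/3$ and identity \eqref{eq:zs} show that
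\begin{equation}\label{eq:slow}
E(x(t))\geq E(x(0))-10\rho t
\end{equation}
as long as play remains in $B$. Let $e=\min_i\min_{\partial B_i}E_i$, so that $E\geq e$ on $\partial B$.

\emph{A distant profile of low energy.} Let $e$ be attained by player $j$. Start this player alone at a minimising point of $\partial B_j$ and apply the feedback $\pi_h=\min\{1,(x^*_{jh}-x_{jh})_+/\delta\}$ with $\delta=m/(40n_j)$. Then
\[
\ip{x_j^*-x_j}{\pi}\geq\|x_j^*-x_j\|-\frac m{40}\geq\rho+\frac m{10}\qquad\text{while }\|x_j-x_j^*\|\geq\frac m4 .
\]
By (R1), the solution reaches distance $m/4$ from $x_j^*$. Let $z_j$ be the first point at which it does so. By the speed bound, reaching $z_j$ takes time at least $m/(4\theta)$. Hence \eqref{eq:diss} gives $E_j(z_j)\leq e-m^2/(40\theta)$. For the other player $i$, let $z_i$ minimise $E_i$ on $B_i$. Then $E(z)\leq e-m^2/(40\theta)$.

\emph{The backward solution.} Solve the joint dynamics backwards from $x(0)=z$. While the solution stays in $B$, \eqref{eq:slow} gives $E(x(-t))\leq E(z)+10\rho t$, which is less than $e$ for $t<m^2/(400\theta\rho)$. The solution therefore cannot reach $\partial B$ during this time, and it exists throughout. Play started from $x(-t)$ is at $z$ at time $t$, and $\|z_j-x_j^*\|=m/4$.
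\end{proof}

\begin{proof}[Proof of proposition \ref{prop:upper}]
Let $F_{ih}(x)=f_{ih}(x)+Mc_{ih}/x_{ih}$. Then $\frac d{dt}\log x_{ih}=\theta(F_{ih}-\ip{x_i}{F_i})$, and $F_i(x^M)$ is a multiple of $\one$. Put $K_i=\sum_hx^M_{ih}\log(x^M_{ih}/x_{ih})$ and $K=K_1+K_2$. Since the game is zero-sum, the terms involving $f$ cancel in
\[
\dot K=\theta\sum_i\ip{x_i-x_i^M}{F_i(x)-F_i(x^M)}=-\theta M\sum_{i,h}c_{ih}\frac{(x_{ih}-x_{ih}^M)^2}{x_{ih}\,x^M_{ih}} .
\]
Jensen's inequality gives $\sum_h(x_{ih}-x^M_{ih})^2/x_{ih}\geq e^{K_i}-1$, and hence $\dot K\leq-2\underline c\,\theta M(e^{K/2}-1)$. Thus $H=1-e^{-K/2}$ satisfies $\dot H\leq-\underline c\,\theta MH$ and $H(0)\leq1$. The claim follows from the Bretagnolle--Huber inequality $\|x_i-x_i^M\|^2\leq1-e^{-K_i}$, whose right-hand side is at most $1-e^{-K}\leq2H$.
\end{proof}

\section{Specification of the games and remaining proofs}\label{app:games}

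\subsection{Matching Pennies}

Player 1 receives $1$ if the actions agree and player 2 receives $1$ if they differ. All other payoffs are $0$. For a payoff vector $\pi$ write $d=\pi_1-\pi_2\in[-1,1]$, so that a step taken from $x$ has regret $(q-x)d$ against the strategy $q\in[0,1]$. In MP, $d_1=2x_2-1$ and $d_2=1-2x_1$. Properties (R1) and (R2) hold with sums. In particular, the regret against any $q$ along a cycle of length $\ell$ is at most $\ell\rho$.

\begin{proof}[Proof of theorem \ref{thm:mp}]
We first consider one player. Let $U=\Phi(\cdot,(1,0))$ and $D=\Phi(\cdot,(0,1))$, and let $J=(5\rho,1-5\rho)$ and $L=[\frac15,\frac45]$.

\emph{Direction of motion.} By (R2), $U$ has no fixed point below $1-\rho$, so $U(x)-x$ has constant sign there. The sign is positive, since a decreasing orbit would have average regret greater than $\rho$. Likewise, $D(x)<x$ for $x>\rho$. For $x\in(\rho,1-\rho)$, the possible successors of $x$ therefore form an interval containing $[D(x),U(x)]$, with $x$ in its interior. It follows that any point of $L$ can be reached from any other in a bounded number of steps.

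\emph{Undoing a step.} Consider any step $x\to x^1$ with $5\rho<x<x^1<1-\rho$. Set $x^{j+1}=D(x^j)$ and let $k\geq1$ be minimal with $D(x^k)\leq x$. Such a $k$ exists because $D$ has no fixed point in $[x,x^1]$. Then $x$ is a possible successor of $x^k$, and we obtain a cycle
\[
x\to x^1\to\dots\to x^k\to x,\qquad x^1>\dots>x^k>x .
\]
For $k\geq2$, its regret against $q=0$ is at least $-x+\sum_{j<k}x^j-x^k\geq(k-3)x$. This is at most $(k+1)\rho$, and $x>5\rho$, so $k\leq3$. If the first step is a $U$-step, then the regret against $q=x^k$ is $(x^k-x)+\sum_{j<k}(x^j-x^k)\geq x^1-x$. In that case $x^1-x\leq4\rho$.

\emph{All steps are small.} We have shown that each $x\in J$ satisfies either $U(x)\leq x+4\rho$ or $U(x)\geq1-\rho$. By continuity, the same alternative holds throughout $J$. Suppose it is the second. Apply $U$ whenever $x\leq\frac12$ and $D$ otherwise, and compare with $q=\frac14$. A $D$-step has regret at least $\frac14$, and a $U$-step from $x\leq5\rho$ has regret at least $\frac14-5\rho$. Any other $U$-step has regret at least $-\frac14$ and is followed by a step with regret at least $\frac34-\rho$. This contradicts (R1). Hence $U(x)\leq x+4\rho$ on $J$ and, symmetrically, $D(x)\geq x-4\rho$ on $J$.

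Now take any step $x\to x'$ with $x\in L$ and $x'\in J$. If $x'>x$, the cycle above gives $x'-x\leq4k\rho\leq12\rho$, and the case $x'<x$ is symmetric. The successors of $x$ form an interval containing $x$, so all of them lie within $12\rho$ of $x$. Moreover, each step from $L$ belongs to a cycle of length at most $4$ that stays between its endpoints.

\emph{The energy.} For $q\in\{0,1\}$ and $x\in L$, let $y_q(x)$ be the supremum of $\sum_t\big((q-x(t))d(t)-\rho\big)$ over all paths from $\frac12$ to $x$. By (R2) and the first part of the proof, $y_q$ is bounded on $L$. Concatenating paths shows that every step $x\to x'$ within $L$ has slack
\[
w_q:=y_q(x')-y_q(x)-(q-x)d+\rho\geq0 .
\]
Sum the slacks along a cycle as above through this step, with the fixed weights $x$ for $q=1$ and $1-x$ for $q=0$. The scores cancel, and the at most three other states of the cycle are within $12\rho$ of $x$. Hence $xw_1+(1-x)w_0\leq4\rho+36\rho$, which gives $\frac12(w_0+w_1)\leq100\rho$. For player $i$, let $E_i$ be $-\frac12(y_0+y_1)$ plus the constant that makes $\inf_LE_i=0$. For steps within $L$ we obtain
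\begin{equation}\label{eq:discrete}
-100\rho\leq E_i(x')-E_i(x)+(\tfrac12-x)d\leq\rho .
\end{equation}
By \eqref{eq:zs}, a round of MP within $L^2$ lowers $E=E_1+E_2$ by at most $200\rho$.

\emph{A distant profile of low energy.} Let $e$ be the infimum of $E_i(x)$ over both players and all $x\in L$ with $|x-\frac12|\geq\frac14$. Choose such a player $j$ and point $x$ with $E_j(x)\leq e+1$. By symmetry we may assume $x\leq\frac14$. Let $z_j$ be the last of the initial run of iterates of $x$ under $U$ that are at most $\frac38$. It is reached after at least $\frac1{32\rho}-1$ steps, and by \eqref{eq:discrete} each of them lowers $E_j$ by at least $\frac18-\rho$. For the other player $i$, choose $z_i\in L$ with $E_i(z_i)\leq\frac12$. As $\rho\leq10^{-4}$,
\[
E(z)\leq e+2-\frac1{256\rho}\leq e-\frac1{300\rho}.
\]

\emph{The backward orbit.} Let $F$ be the joint update in MP. Any $z'\in L^2$ with $E(z')<e$ lies in $(\frac14,\frac34)^2$. Since steps from $L$ have length at most $12\rho$, the map $x\mapsto z'+x-F(x)$ sends $L^2$ into itself. By Brouwer's theorem there is $x\in L^2$ with $F(x)=z'$, and then $E(x)\leq E(z')+200\rho$. Starting from $z$, we can take $t\leq10^{-5}\rho^{-2}$ successive preimages, because $200\rho t<1/(300\rho)$. This gives an initial profile with $x(t)=z$ and proves the lower bound.

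\emph{The upper bound.} Let $\eta=\rho/3$, and let $\Phi(x,\pi)$ be the projection onto $[0,1]$ of
\[
x+\eta d+4\eta^2(\tfrac12-x)=x+\eta\tilde d,\qquad|\tilde d-d|\leq2\eta .
\]
Summing $(q-x')^2\leq(q-x)^2-2\eta(q-x)\tilde d+\eta^2\tilde d^{\,2}$ over time bounds the regret rate by $\frac\eta2(1+2\eta)^2+2\eta\leq\rho$. In self-play, each round multiplies the squared Euclidean distance to $(\frac12,\frac12)$ by at most $(1-4\eta^2)^2+4\eta^2\leq1-3\eta^2\leq e^{-\rho^2/3}$.
\end{proof}

\subsection{Rock-Paper-Scissors}

Given $\kappa\in(0,1]$, let
\[
x^*=\Big(\frac\kappa6,\ 1-\frac{2\kappa}9,\ \frac\kappa{18}\Big),\qquad
A=\begin{pmatrix}0&-x_3^*&x_2^*\\ x_3^*&0&-x_1^*\\ -x_2^*&x_1^*&0\end{pmatrix},
\]
where subscripts now refer to actions. A player who chooses $h$ against $k$ receives $\frac12(1+A_{hk})$. The matrix $A$ is skew-symmetric with kernel $\RR x^*$, so the game is zero-sum and $(x^*,x^*)$ is its only equilibrium.

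\begin{proof}[Proof of proposition \ref{prop:rps}]
Under \eqref{eq:tuned}, a best response $h$ satisfies $\dot x_h=g_h\,((1-\kappa)x_h+\kappa/n)$, which is positive unless $g_h=0$. If $g_h=0$, the whole right-hand side vanishes. The rest points in the closed simplices are thus exactly the Nash equilibria.

\emph{The planar system.} Players who start from the same strategy keep a common strategy $x$. We use the affine coordinate $\zeta=Ax=A(x-x^*)$, which ranges in the plane $\ip{x^*}{\zeta}=0$. After rescaling time by a factor of $2$, the dynamics is $\dot\zeta=Av(\zeta)+O(|\zeta|^2)$, where
\[
v_h(\zeta)=x_h^*\zeta_h+\kappa\,(\max\nolimits_k\zeta_k)\,(\tfrac13-x_h^*).
\]
The map $v$ is Lipschitz, positively homogeneous and takes values in $\TT$.

\emph{Invariant rays.} On the plane $\TT$, the form $\ip{\cdot}{A\,\cdot}$ is an area form. Hence $Av(\zeta)$ is a multiple of $\zeta\neq0$ if and only if $\ip{v(\zeta)}{\zeta}=0$. Normalise $\max_k\zeta_k=1$. Then
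\[
\ip{v(\zeta)}{\zeta}=\sum\nolimits_h\big(x_h^*\zeta_h^2+\tfrac\kappa3\zeta_h\big).
\]
The $h$-th term is at least $-\kappa^2/(36x_h^*)$, so the three terms are at least $-\kappa/6$, $-\kappa/28$ and $-\kappa/2$. The sum is therefore at least
\[
1-\tfrac{5\kappa}9\ \text{ if }\zeta_2=1,\qquad \tfrac{2\kappa}9-\tfrac\kappa{28}\ \text{ if }\zeta_3=1,\qquad \tfrac\kappa2-\tfrac\kappa{28}\ \text{ if }\zeta_1=1\text{ and }\zeta_3\geq0 ,
\]
and all three bounds are positive. So every invariant ray has $\zeta_1=1$ and $\zeta_3<0$. On such a ray,
\[
(Av(\zeta))_3=x_1^*x_2^*(\zeta_2-1)+\tfrac\kappa3(x_1^*-x_2^*)<0,
\]
which means that $Av(\zeta)=\lambda\zeta$ with $\lambda>0$. There is at least one invariant ray, since the sum vanishes at $\zeta=(1,0,-3)$.

\emph{Repulsion.} Under $\dot\zeta=Av(\zeta)$, the direction $\zeta/|\zeta|$ follows a Lipschitz flow on a circle that has a rest point. It thus converges to an invariant ray, and every non-zero solution tends to infinity. By compactness and homogeneity, there is $T$ such that every non-zero solution triples its norm within time $T$. By Gronwall's inequality, there is $\delta>0$ such that every solution of the full system with $0<|\zeta(0)|\leq\delta$ doubles its norm within time $T$. Every non-constant solution therefore reaches $|\zeta|\geq\delta$, and each later excursion below $\delta$ lasts less than $T$. Since $|\dot\zeta|\leq C|\zeta|$ for some constant $C$, it satisfies $\liminf_{t\to\infty}|\zeta(t)|\geq\delta e^{-CT}$.

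Its limit set is thus compact and contains no rest point. By the Poincar\'e--Bendixson theorem for Lipschitz planar fields, \cite[chapter VII]{hartman}, such a limit set is a periodic orbit. A player's gain from deviating is $\frac12\max_k\zeta_k$, which is bounded below by some $\varepsilon>0$ on the part of the plane where $|\zeta|\geq\delta e^{-CT}$.
\end{proof}

\end{document}
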